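# Sharp Bounds on the Verification Complexity of Deterministic Nonsmooth Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many queries a deterministic verifier needs, with the help of an all-powerful prover, to certify an approximately stationary point of an $L$-Lipschitz function on $\mathbb R^d$. For uniform Goldstein $(\epsilon,\delta)$-stationary points, Kalavasis, Stavropoulos and Zampetakis proved that $\Omega(2^d)$ function values are necessary. We show that the complexity is superexponential: it equals $(\Theta(\sqrt d\,L/\epsilon))^{d-1}$ for $\epsilon\le L/4$. The lower bound holds for every local oracle, and even for functions with polynomially bounded smoothness. When also $\epsilon\le L/\sqrt d$, we determine the complexity up to an absolute constant factor. We then settle the case of general (nonuniform) Goldstein points, which those authors left open. For fixed $\epsilon/L$ and $k$, a verifier allowed $k$ gradient queries needs $\max\{1,L/\epsilon-\sqrt k\}^{d/2}e^{O(\sqrt d)}$ function values, and this many suffice. In particular, polynomially many suffice exactly when $k\ge(L/\epsilon-1)^2$.

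## 1 Introduction

Consider the problem $\inf_{x\in\mathbb R^d}f(x)$, where $f$ is bounded and $L$-Lipschitz but need not be smooth or convex. Neither approximate minimizers nor points near a small subgradient can be found efficiently (Nemirovski & Yudin, 1983; Kornowski & Shamir, 2021). Two weaker solution concepts are used instead.

**Goldstein Stationary Points.** The generalized gradient $\partial f(x)$ is the convex hull of the limits of $\nabla f(x_j)$ along sequences of differentiability points $x_j\to x$. All norms below are Euclidean.

**Definition 1** (Goldstein Stationary Point). *Put $\partial_\delta f(x)=\operatorname{conv}\bigcup_{\|y-x\|\le\delta}\partial f(y)$. The point $x$ is **$(\epsilon,\delta)$-stationary** if this set contains a vector of norm at most $\epsilon$.*

**Uniform Goldstein Stationary Points.** Randomized zeroth-order methods work with a ball average of $f$ and return stationary points of that average.

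**Definition 2** (Uniform Goldstein Stationary Point). *Let $f_\delta(x)$ be the mean of $f$ over the ball of radius $\delta$ about $x$. The point $x$ is **$(\epsilon,\delta)$-uniformly stationary** if $\|\nabla f_\delta(x)\|\le\epsilon$.*

Uniformly stationary points are stationary, and a randomized algorithm finds one with polynomially many function values (Lin et al., 2022).

**Main Questions.** Kalavasis, Stavropoulos and Zampetakis (henceforth KSZ) introduced *weak verification*, in which a prover proposes a point and a deterministic verifier must become certain that it is stationary. Their main theorem states that, for $L=14\epsilon$, weakly verifying a uniformly stationary point takes more than $2^{d-3}$ function values. It leaves three questions.

**Q1.** *Is the complexity only exponential, and do derivatives or smoothness reduce it?*

**Q2.** *How many queries are enough?*

For nonuniform points, KSZ showed that $O(L^2/\epsilon^2)$ gradients form a certificate. They posed the extension of their zeroth-order lower bound to such points as an open problem.

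**Q3.** *What does it cost to verify a nonuniform Goldstein point with few gradients, or none?*

**Our Contribution.** Let $V_d$ be the volume of the unit ball of $\mathbb R^d$, and put
$$A_d=2V_{d-1}/V_d\sim\sqrt{2d/\pi}.$$

**Result I (Section 3).** Our main result raises the bound $2^{d-3}$ to $d^{\Omega(d)}$ and extends it to all local oracles.

**Theorem 1** (Informal, see Corollary 1). *For $\epsilon\le L/4$, weakly verifying a uniformly stationary point takes more than*
$$\frac{\sqrt d}{3}\left(\frac{A_dL}{(1+\epsilon^2/L^2)\,\epsilon}\right)^{d-1}$$
*queries to any local oracle, even if $\nabla f$ is $8d^2L^2/(\epsilon\delta)$-Lipschitz.*

On the function class used by KSZ, this exceeds $\frac{\sqrt d}{3}(11\sqrt d)^{d-1}$.

**Result II (Section 4).** Function values alone nearly attain this bound.

**Theorem 2** (Informal, see Theorem 5). *For $\epsilon\le L/4$, a uniformly stationary point can be weakly verified with $O(\sqrt d\,(A_dL/\epsilon)^{d-1})$ function values.*

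The two bounds agree up to an absolute constant when $\epsilon\le L/\sqrt d$. For larger $\epsilon$ their bases differ by the factor $1+\epsilon^2/L^2$, which is $197/196$ at the parameters of KSZ. We do not close this last gap.

**Result III (Section 5).** For nonuniform points we find the exact base of the exponential, for every gradient budget.

**Theorem 3** (Informal, see Corollary 3). *Fix $\epsilon/L<1$ and $k\ge0$. With at most $k$ gradient queries, weakly verifying a Goldstein point has complexity $(L/\epsilon-\sqrt k)^{d/2}e^{O(\sqrt d)}$ if $k<(L/\epsilon-1)^2$, and polynomial complexity otherwise.*

The case $k=0$ answers the open problem of KSZ. The threshold shows that, in high dimension, their $O(L^2/\epsilon^2)$ gradients are necessary even when subexponentially many function values are free.

### 1.1 Prior Work

Zhang et al. (2020) and Davis et al. (2022) give dimension-free randomized first-order methods for Goldstein points. Lin et al. (2022) and Kornowski & Shamir (2024) give polynomial randomized zeroth-order methods. Jordan et al. (2023) and Tian & So (2024) rule out dimension-free deterministic methods.

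The strongest earlier bounds for deterministic *finding* are due to Kornowski (2026) and Ding & Yuan (2026). For local oracles and sufficiently small $\epsilon/L$, they prove lower bounds of about $(L/(32\epsilon))^{d/2}$ and $((L-\epsilon)/(2\epsilon))^{(d-2)/2}$, respectively. Ding and Yuan also find a nonuniform point with $O(1+\Delta/(\delta\epsilon))(1+4L/\epsilon)^d$ values, where $\Delta$ bounds the initial gap. These results involve no prover, and they are singly exponential at fixed $\epsilon/L$. Theorem 1 thus also improves the best lower bound for finding uniform points. It further shows that *verifying* a uniform point is harder than *finding* a nonuniform one.

Both 2026 papers choose a direction far from all differences of query points, and interpolate the data by a function that increases in that direction. Our Lemma 2 is their construction applied to zero data, and our lower bound for $k=0$ follows directly from it. The new parts of Result III are the lower bound for $k\ge1$ and the matching upper bound for every $k$.

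We use several classical ideas as well. Distance functions are the standard fooling functions in Lipschitz quadrature (Sukharev, 1979), and Hinrichs et al. (2014) smooth them by ball averaging. The near-optimality of random quantizers in high dimension goes back to Zador (1982). Sparsifying a convex combination by sampling is Maurey's argument (Pisier, 1981), which also underlies the dimension-free certificate of KSZ.

## 2 Setup and Problem Definition

**Black-Box Oracle Access.** Let $\mathcal F$ be the class of $L$-Lipschitz functions $\mathbb R^d\to[-\Delta,\Delta]$. Queries and answers are exact. The zeroth-order oracle returns $f(x)$. A first-order oracle returns $\nabla f(x)$ where it exists, and one arbitrary element of $\partial f(x)$ elsewhere. A verifier must work for every such choice. An oracle is *local* if it gives the same answer at $x$ for any two functions that agree near $x$. A local oracle may, for example, return derivatives of all orders.

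**Verification Complexity.** We use the model of KSZ and count only queries.

**Definition 3** (Weak Verification). *A **weak verifier** is a deterministic algorithm that knows $d,L,\Delta,\epsilon,\delta$, queries an unknown $f\in\mathcal F$, interacts with an unbounded prover, and then either rejects or accepts a point $x^\star$. We require:*

- *(Completeness) For every $f\in\mathcal F$, some prover makes it accept.*
- *(Soundness) For every $f\in\mathcal F$ and every prover, an accepted point is (uniformly) $(\epsilon,\delta)$-stationary.*

Our lower bounds allow any number of rounds, and our upper bounds use one message. In *strong* verification the point is part of the input, and completeness is required whenever it is (uniformly) $(\epsilon/2,\delta)$-stationary. A strong verifier or a deterministic finding algorithm yields a weak verifier of the same cost (KSZ, Lemma 2). All our lower bounds therefore apply to those tasks too.

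Call a point $x^\star$, together with a finite set $S$ of queries, a **certificate** for $f$ if $x^\star$ is (uniformly) stationary for every function in $\mathcal F$ consistent with the answers for $f$ on $S$.

**Lemma 1** (Certificates). *A weak verifier with a given query budget exists if and only if every $f\in\mathcal F$, with every admissible oracle, has a certificate within that budget.*

*Proof.* Take an accepting run on $f$. The prover can replay its messages on any function consistent with the answers, and the verifier then accepts the same point. By soundness, the run is a certificate. Conversely, let the prover send $(x^\star,S)$. The verifier checks the budget, makes the queries, and accepts exactly when $x^\star$ is (uniformly) stationary for all consistent functions. □

**Notation and Standard Facts.** Write $a=\epsilon/L$, $m=d-1$ and $A=A_d$. Let $\operatorname{med}$ denote the median of three numbers. The median of three $1$-Lipschitz functions is $1$-Lipschitz. The symbols $\mathbb E_u$ and $\mathbb P_u$ refer to a uniform point $u$ of the unit sphere. We have
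$$A=d\,\mathbb E_u|u_1|,\qquad \sqrt{2d/\pi}\le A\le\sqrt d .$$

**Fact 1** (Ball Averages; see Flaxman et al., 2005; Lin et al., 2022). *If $f$ is Lipschitz, then $f_\delta$ is continuously differentiable. Its gradient at $x$ is the mean of $\nabla f$ over the ball of radius $\delta$ about $x$, and*
$$\nabla f_\delta(x)=\frac d\delta\,\mathbb E_u[f(x+\delta u)\,u].\tag{1}$$

Taking inner products with unit vectors gives
$$\|\nabla f_\delta(x)\|\le (A/\delta)\sup|f|.\tag{2}$$
Applying (2) to $f(\cdot+v)-f$ shows that $\nabla f_\delta$ is $AL/\delta$-Lipschitz. For $f\in\mathcal F$ and any $\eta>0$, a minimizer of $f_\delta(x)+\eta\sqrt{1+\|x\|^2}$ satisfies $\|\nabla f_\delta(x)\|\le\eta$.

**Fact 2** (Caps). *Let $d\ge2$ and $\kappa=\kappa_d=A/(2d)$. A spherical cap of angular radius $\arcsin r$ has normalized measure $\sigma(r)=\kappa m\int_0^r t^{m-1}(1-t^2)^{-1/2}dt$. Hence, for $0<r<1$,*
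$$\kappa r^m\le\sigma(r)\le\min\left\{\frac{\kappa r^m}{\sqrt{1-r^2}},\ \frac{r^m}{2}\right\}.\tag{3}$$

The last bound holds because $\sigma(r)/r^m$ is increasing and $\sigma(1)=1/2$.

**Fact 3** (Clarke, 1990, Chapter 2). *For $L$-Lipschitz $f$, the set $\partial_\delta f(x)$ is compact and convex, and its elements have norm at most $L$. It is unchanged if a null set of differentiability points is ignored. If $y,z$ lie within distance $\delta$ of $x$, then $f(y)-f(z)=\langle g,y-z\rangle$ for some $g\in\partial_\delta f(x)$ (Lebourg's mean value theorem).*

## 3 Superexponential Lower Bounds for Uniform Stationarity

We show that even the zero function has no short certificate. Put
$$N_-=\frac{\sqrt d}{3}\left(\frac{A}{a(1+a^2)}\right)^{d-1}.$$

**Theorem 4** (Construction for Uniform Stationarity). *Let $d\ge3$, $0<\epsilon\le L/4$, $\delta>0$ and $x^\star\in\mathbb R^d$. For every $S\subset\mathbb R^d$ with $|S|\le N_-$, there is a function $f:\mathbb R^d\to[-2\epsilon\delta,2\epsilon\delta]$ that vanishes on a neighborhood of $S$ and satisfies:*

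1. *$f$ is $L$-Lipschitz and $\nabla f$ is $8d^2L^2/(\epsilon\delta)$-Lipschitz.*
2. *$\|\nabla f_\delta(x^\star)\|>\epsilon$.*

The proof is in Appendix A. KSZ cut holes of radius $\delta/2$ into a linear function, and $2^d$ such holes have the volume of the whole ball. Formula (1) suggests a more economical shape. A function equal to $h$ on one hemisphere and $-h$ on the other has an averaged gradient of norm $Ah/\delta$. A height of about $\epsilon\delta/A$ is therefore enough, and a function this low can return to zero within distance $\epsilon\delta/(AL)$. The holes shrink by a factor of order $\sqrt d\,L/\epsilon$. A random choice of hemisphere prevents the queries from concentrating where they would matter most.

**Corollary 1.** *Let $d\ge3$, $\epsilon\le L/4$ and $\Delta\ge2\epsilon\delta$. With any local oracle, weakly verifying a uniformly stationary point takes more than $N_-$ queries. This remains true when $\mathcal F$ is restricted to functions with $8d^2L^2/(\epsilon\delta)$-Lipschitz gradient, and it holds for strong verification and deterministic finding as well.*

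*Proof.* Suppose a verifier accepts $x^\star$ on the zero function after querying a set $S$ with $|S|\le N_-$. The function of Theorem 4 gives the same local answers. The same prover messages then make the verifier accept $x^\star$ for that function, which violates soundness. □

On this smooth class, gradient descent finds a point with $\|\nabla f\|\le\epsilon$ in polynomially many steps. The hardness is therefore specific to uniform stationarity.

**Remark 1.** *Superexponential growth persists for every fixed $a<1$. If $\Delta\ge L\delta$ and $d>2/(1-a)$, then more than $((1-a)d/2)^{(d-1)/2}$ local queries are needed on $\mathcal F$. This is proved at the end of Appendix A.*

## 4 Verification via Random Quantization

**Theorem 5** (Certificates for Uniform Stationarity). *There is an absolute constant $C$ such that, for $d\ge3$ and $\epsilon\le L/4$, every $f\in\mathcal F$ has a certificate of uniform stationarity consisting of at most $C\sqrt d\,(A/a)^{d-1}$ function values.*

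The prover picks a point where $\nabla f_\delta$ almost vanishes, and queries a random subset of the sphere around it. At distance $r$ from a query, a consistent function can differ from $f$ by $2Lr$. Using this bound directly would cost a factor $2^{d-1}$. However, half of it comes from the variation of $f$ itself, which is fixed before the queries are drawn, and that half averages out in (1). Appendix B gives the details.

**Corollary 2.** *Let $d\ge3$, $\Delta\ge2\epsilon\delta$ and $\epsilon\le L\min\{1/4,d^{-1/2}\}$. For every local oracle that reveals function values, weak verification of uniform stationarity has query complexity*
$$\Theta\!\left(\sqrt d\,(A_dL/\epsilon)^{d-1}\right),$$
*with absolute implied constants.*

*Proof.* Combine Corollary 1, Theorem 5 and Lemma 1, using $(1+a^2)^{d-1}\le e$. □

## 5 Gradient Budgets for Goldstein Stationarity

We now turn to nonuniform points. Let $W_k$ be the least number of query points of a weak verifier that receives $f$ at every query point and may call a first-order oracle at no more than $k$ of them. Put
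$$B=\max\{1,\ L/\epsilon-\sqrt k\}.$$

**Theorem 6** (Lower Bounds with Few Gradients). *Let $0<\epsilon<L$.*

1. *If $d\ge2$ and $\Delta>2\epsilon\delta$, then $W_0\ge(L/\epsilon)^{(d-1)/2}$.*
2. *Let $\Delta\ge2L\delta$, let $1\le k<n<d$ be integers, and put $c=n/(n-k)$. If $B_n:=(L/\epsilon-\sqrt{ck})/c>1$, then $W_k\ge B_n^{(d-n)/2}$.*

A single gradient certifies the zero function, so part 2 needs a different hard instance. We use a periodic function whose gradients are the vertices of a regular simplex. Any $k$ vertices have positive inner product with a common direction. A perturbation hidden in the other coordinates compensates for the vertices the verifier has not seen. The proof is in Appendix C.

**Theorem 7** (Certificates with Few Gradients). *There is an absolute constant $C$ such that $W_k\le(dL/\epsilon)^C B^{d/2}$ for all $d\ge5$, $0<\epsilon<L$ and $k\ge0$.*

The proof is in Appendix D. Its main step shows that about $s^{-d/2}$ function values simulate a gradient query, up to an error of relative size $s$ that is orthogonal to a prescribed plane. The simulated gradients certify one short vector in $\partial_\delta f(x^\star)$, and the $k$ true gradients certify another. We arrange for these two vectors to be orthogonal, and a suitable convex combination of them then matches Theorem 6.

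**Corollary 3.** *Fix $\epsilon/L\in(0,1)$ and $k\ge0$, and let $\Delta\ge2L\delta$. As $d\to\infty$,*
$$B^{d/2}e^{-O(\sqrt d)}\le W_k\le B^{d/2}d^{O(1)}.$$
*In particular, $W_k$ is polynomial in $d$ if and only if $k\ge(L/\epsilon-1)^2$.*

*Proof.* Only the lower bound for $k\ge1$ and $B>1$ needs an argument. Take $n=k+\lceil\sqrt d\rceil$ in Theorem 6. Then $c=1+O(d^{-1/2})$, so $B_n=B(1-O(d^{-1/2}))$. □

## A Proof of Theorem 4

After translating and rescaling, we may take $x^\star=0$, $L=\delta=1$ and $\epsilon=a$. Set
$$R=\frac dm\Big(1+\frac1{2d}\Big)(1+a^2)\frac aA,\qquad D(x)=\min\{\operatorname{dist}(x,S),R\}.$$
From $d\ge3$, $a\le1/4$ and $A^2\ge2d/\pi$ we get
$$R\le\frac{3a}2\le\frac38,\qquad \frac{mR^2}6\le\frac32\cdot\frac\pi{12}\Big(\frac76\Big)^2\Big(\frac{17}{16}\Big)^2a^2\le\frac23a^2.\tag{4}$$

**Most of the sphere is far from $S$.** A Euclidean ball of radius $r<1$ meets the unit sphere inside a cap of angular radius $\arcsin r$. Also, $N_-\le\frac{\sqrt d}3e^{3/2}R^{-m}$ and $\kappa\le1/(2\sqrt d)$. By (3) and a union bound, for $r<R$,
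$$\mathbb P_u(D(u)\le r)\le\frac{e^{3/2}}{6\sqrt{1-9/64}}\Big(\frac rR\Big)^m\le\Big(\frac rR\Big)^m.$$
Thus $D(u)$ stochastically dominates $RU^{1/m}$, where $U$ is uniform on $[0,1]$.

**Choosing a direction.** For a unit vector $w$, let
$$h^w(x)=\operatorname{med}\{-D(x),\langle w,x\rangle,D(x)\}.$$
This function is $1$-Lipschitz, vanishes on $S$, and is bounded by $R$ in absolute value. By (1),
$$\langle\nabla(h^w)_1(0),w\rangle=d\,\mathbb E_u\big[|\langle u,w\rangle|\min\{|\langle u,w\rangle|,D(u)\}\big].$$
The average of the right side over a uniform $w$ is $\mathbb E_u\Psi(D(u))$, where
$$\Psi(r)=d\,\mathbb E_u\big[|u_1|\min\{|u_1|,r\}\big].$$
Apply Fact 1 to $x\mapsto\operatorname{med}\{-r,x_1,r\}$. It shows that $\Psi(r)$ is the fraction of the unit ball on which $|x_1|\le r$. Hence, for $r\le1$, Bernoulli's inequality gives
$$\Psi(r)=A\int_0^r(1-t^2)^{m/2}dt\ge A\Big(r-\frac{mr^3}6\Big).$$
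The function $\Psi$ is increasing, $\mathbb EU^{1/m}=m/d$, and $\mathbb EU^{3/m}\le m/d$. Together with (4), this yields
$$\mathbb E_u\Psi(D(u))\ge\frac{ARm}d\Big(1-\frac{mR^2}6\Big)\ge\Big(1+\frac1{2d}\Big)a(1+a^2)\Big(1-\frac23a^2\Big)\ge\Big(1+\frac1{2d}\Big)a.$$
We can therefore fix $w$ so that $h=h^w$ satisfies $\|\nabla h_1(0)\|\ge a+a/(2d)$.

**Flattening and smoothing.** Put $\tau=a/(8dA)$ and $\tilde h=\operatorname{sign}(h)(|h|-2\tau)_+$. Let $f=\tilde h_\tau$ be the ball average of $\tilde h$ at radius $\tau$.

Since $\tilde h$ vanishes within distance $2\tau$ of $S$, the function $f$ vanishes within distance $\tau$ of $S$. It is $1$-Lipschitz and satisfies $|f|\le R\le2a$. Its gradient has Lipschitz constant at most $A/\tau\le8d^2/a$. Finally, $|f-h|\le3\tau$, so (2) gives
$$\|\nabla f_1(0)\|\ge a+\frac a{2d}-3A\tau=a+\frac a{8d}>a.\qquad\square$$

**Proof of Remark 1.** Take instead $R^2=2/((1-a)d)<1$, and suppose $|S|\le R^{-m}$. The stochastic domination now follows from $\sigma(r)\le r^m/2$. The function $\Psi$ is concave with $\Psi(0)=0$, and Chebyshev's inequality gives $\Psi(R)\ge1-1/(dR^2)$. Therefore
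$$\mathbb E_u\Psi(D(u))\ge\frac md\Psi(R)\ge1-\frac1d-\frac{1-a}2>a.$$
Choose $w$ as before, and flatten with a sufficiently small $\tau$. □

## B Proof of Theorem 5

Normalize to $L=\delta=1$. Below, $C,C_0$ are positive absolute constants. We will choose $0<R\le a/A$ and $\eta>0$ at the end. Note that $R\le\min\{1/4,d^{-1/2}\}$. Translate so that $\|\nabla f_1(0)\|\le\eta$.

Let $P$ be a uniform Poisson process on the unit sphere with $N=1/(\kappa R^m)$ expected points, and put $S=P\cup\{0\}$. Call a unit vector $u$ *good* if $P$ has a point within angle $\pi/6$ of it. For good $u$, let $\nu(u)$ be a nearest point of $P$, and set
$$X(u)=\|u-\nu(u)\|,\qquad Y(u)=f(\nu(u))-f(u).$$
For bad $u$, set $X(u)=Y(u)=0$. In both cases $|Y|\le X$. An expectation without a subscript is taken over $P$.

**A bound for all consistent functions.** Let $g$ be $1$-Lipschitz and equal to $f$ on $S$. For good $u$,
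$$|g(u)-f(u)-Y(u)|=|g(u)-g(\nu(u))|\le X(u).$$
For bad $u$ we have $|g(u)-f(u)|\le2$, since $g(0)=f(0)$. For any unit vector $w$, Cauchy–Schwarz gives
$$d\,\mathbb E_u\big[|\langle u,w\rangle|X(u)\big]\le AR+\sqrt d\,\big(\mathbb E_u(X(u)-R)_+^2\big)^{1/2}.$$
Put $Q=d\,\mathbb E_u[Y(u)u]$. By (1),
$$\|\nabla g_1(0)\|\le\eta+\|\mathbb EQ\|+AR+Z_1+Z_2+Z_3,\tag{5}$$
where
$$Z_1=\sqrt d\,\big(\mathbb E_u(X(u)-R)_+^2\big)^{1/2},\qquad Z_2=\|Q-\mathbb EQ\|,\qquad Z_3=2d\,\mathbb P_u(u\text{ is bad}).$$
The right side of (5) does not depend on $g$.

**The mean of $Q$.** Draw $u$ and $P$ independently, and condition on $u$ being good. The law of $(u,\nu(u))$ is then invariant under orthogonal maps. Hence both points are uniform, and the conditional mean of $u$ given $\nu(u)$ is $\lambda\nu(u)$ for a constant $\lambda\in[0,1]$. By (1),
$$\mathbb EQ=\mathbb P(\text{good})(\lambda-1)\nabla f_1(0),$$
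so $\|\mathbb EQ\|\le\eta$.

**The term $Z_1$.** Fix $u$. Let $s$ be the sine of the angle between $u$ and $\nu(u)$, with $s=0$ if $u$ is bad. Then $s\le1/2$ and $X(u)\le s/\sqrt{1-s^2}\le s+s^3$. For $t\le1/2$, (3) gives
$$\mathbb P(s>t)\le e^{-N\sigma(t)}\le e^{-(t/R)^m}.$$
Thus $s$ is stochastically dominated by $RT^{1/m}$, where $T$ is a standard exponential variable. Using $T^{1/m}-1\le(T-1)/m$ and $m\ge2$, we obtain
$$\mathbb E(s-R)_+^2\le R^2/m^2,\qquad \mathbb Es^6\le6R^6,\qquad \mathbb EX(u)^2\le4R^2.$$
By Jensen's inequality and $R^2\le1/d$,
$$\mathbb EZ_1\le\sqrt d\,(R/m+\sqrt6R^3)\le CR/\sqrt d.$$

**The term $Z_2$.** If the angle between $u$ and $u'$ exceeds $\pi/3$, then $Y(u)$ and $Y(u')$ depend on disjoint caps and are independent. The remaining pairs have measure $\sigma(\sqrt3/2)$. Therefore
$$\mathbb EZ_2^2=d^2\,\mathbb E_{u,u'}\big[\langle u,u'\rangle\operatorname{Cov}(Y(u),Y(u'))\big]\le2d^2(\sqrt3/2)^mR^2,$$
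and so $\mathbb EZ_2\le CR/\sqrt d$.

**The term $Z_3$.** A fixed $u$ is bad with probability at most $e^{-(2R)^{-m}}\le(2R)^m\le2^{2-m}R$. Hence $\mathbb EZ_3\le CR/\sqrt d$.

**Conclusion.** Since $A\ge\sqrt{2d/\pi}$, the three estimates give $\mathbb E(Z_1+Z_2+Z_3)\le C_0AR/d$. By Markov's inequality, some realization of $P$ satisfies both
$$|P|\le3N\qquad\text{and}\qquad Z_1+Z_2+Z_3\le3C_0AR/d.$$
Choose $R=a/(A(1+4C_0/d))$ and $\eta=C_0AR/(2d)$. Then the right side of (5) is at most $a$, so $(0,S)$ is a certificate. Its size is at most
$$3N+1\le\frac{6d}Ae^{4C_0}\Big(\frac Aa\Big)^m+1\le C\sqrt d\Big(\frac Aa\Big)^m.\qquad\square$$

## C Proof of Theorem 6

The following lemma adapts the construction of Kornowski (2026) and Ding & Yuan (2026), with a truncation that keeps the range small.

**Lemma 2.** *Let $p\ge2$, $0<b<1$ and $\delta'>0$. Suppose $S\subset\mathbb R^p$ has $|S|\le b^{-(p-1)/2}$. Then there are a unit vector $w$ and a $1$-Lipschitz function $H:\mathbb R^p\to[-2b\delta',2b\delta']$ that vanishes on $S$ and satisfies $\langle\nabla H,w\rangle=b$ almost everywhere on the slab $|\langle w,z\rangle|<\delta'$.*

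*Proof.* We may assume $S\ne\emptyset$. By (3), the unit vectors within distance $b$ of a given line through the origin have measure at most $b^{p-1}$. Since $\binom{|S|}2b^{p-1}<1$, some unit vector $w$ is at distance more than $b$ from $\mathbb Rv$ for every nonzero $v\in S-S$.

Let $\Pi$ be the projection onto $w^\perp$. Every $v\in S-S$ satisfies $\|\Pi v\|\ge b\|v\|$ and $|\langle w,v\rangle|\le\sqrt{1-b^2}\|v\|$. Hence
$$F(z)=\min_{y\in S}\Big\{b\langle w,z-y\rangle+\sqrt{1-b^2}\,\|\Pi(z-y)\|\Big\}$$
vanishes on $S$. It is $1$-Lipschitz by Cauchy–Schwarz. Now put
$$G(z)=b\operatorname{med}\{0,\langle w,z\rangle+\delta',2\delta'\},\qquad H=\operatorname{med}\{G-2b\delta',F,G\}.$$
Since $G-2b\delta'\le0\le G$, the function $H$ vanishes on $S$ and has the stated range. On the slab, all three arguments of the median increase at rate $b$ along $w$, and hence so does $H$. □

**Part 1.** Take $b\in(a,1)$ and $\delta'>\delta$ with $2bL\delta'\le\Delta$. Suppose the zero function has a certificate $(x^\star,S)$ with $|S|\le b^{-(d-1)/2}$, and translate so that $x^\star=0$. The function $LH$ from Lemma 2 lies in $\mathcal F$ and vanishes on $S$. By Fact 3, every element of $\partial_\delta(LH)(0)$ has inner product $bL>\epsilon$ with $w$. This is a contradiction. Apply Lemma 1 and let $b\downarrow a$.

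**Part 2.** Fix $\epsilon'>\epsilon$ and $L'<L$ close to $\epsilon$ and $L$, and fix $\delta'>\delta$ with $L'\delta'<L\delta$. Rescale function values so that $L'=1$. Then $L>1$ and $2\delta'<\Delta$. Put
$$t=\epsilon'\sqrt{ck},\qquad b=\frac{c\epsilon'}{1-t}.$$
As the primed parameters approach the unprimed ones, $1/b\to B_n>1$. We may therefore assume $t,b\in(0,1)$, and it suffices to show $W_k>b^{-(d-n)/2}$.

*The hard instance.* Let $E=\{x\in\mathbb R^n:\sum_ix_i=0\}$, and identify $\mathbb R^d$ with $E\times\mathbb R^p$, where $p=d-n+1\ge2$. Let $v_i=\sqrt t\,(e_i-\mathbf 1/n)$ for $i=1,\dots,n$. For a full-rank lattice $\Lambda\subset E$, define
$$\phi(x)=\min_{q\in\Lambda}\max_i\langle v_i,x-q\rangle,\qquad f(x,z)=\phi(x).$$
On $E$, the quantity $\max_i\langle v_i,x\rangle$ lies between a positive multiple of $\|x\|$ and $\sqrt t\,\|x\|$. The minimum is therefore locally finite, and $\phi$ is $\sqrt t$-Lipschitz and piecewise affine, with gradients among the $v_i$.

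Choose $\Lambda$ fine enough that $0\le\phi\le(\Delta-2\delta')/2$. Then $f\in\mathcal F$. At each point, let the oracle return the gradient $(v_i,0)$ of a full-dimensional piece containing that point. This is an admissible first-order oracle.

*Matching the values.* Suppose $(x^\star,S)$ is a certificate for $f$ with $|S|\le b^{-(p-1)/2}$ and at most $k$ gradient queries. Translate in $z$ so that $x^\star$ has $z$-component zero. Let $I$ be a set of exactly $k$ indices that includes those of all returned gradients. Let $e\in E$ be the unit vector in the direction of $\mathbf 1_I-(k/n)\mathbf 1$. A direct computation gives
$$\langle v_i,\sqrt t\,e\rangle=\begin{cases}\epsilon',&i\in I,\\-(c-1)\epsilon',&i\notin I.\end{cases}$$
Apply Lemma 2 to the projection of $S$ onto $\mathbb R^p$, and put
$$g(x,z)=\phi(x)+\sqrt{1-t}\,H(z),\qquad \bar w=(\sqrt t\,e,\sqrt{1-t}\,w).$$
Then $\|\bar w\|=1$, the function $g$ is $1$-Lipschitz, $\sup|g|<\Delta$, and $g=f$ on $S$. Almost everywhere on the open ball of radius $\delta'$ about $x^\star$,
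$$\langle\nabla g,\bar w\rangle\ge-(c-1)\epsilon'+(1-t)b=\epsilon'.$$
Every returned gradient $v$ satisfies $\|v\|\le1$ and $\langle v,\bar w\rangle=\epsilon'$.

*Matching the gradients.* Choose $\eta>0$ with $1+2\eta\le L$ and $\epsilon'-2\eta>\epsilon$. Choose $r>0$ so that the closed balls of radius $r$ about the points of $S$ are disjoint and $\sup|g|+2r\le\Delta$. For a gradient query at $y_0$ with answer $v$, put
$$\ell(y)=g(y_0)+\langle v,y-y_0\rangle,\qquad \chi(y)=\operatorname{med}\Big\{0,\ \eta\log\frac r{\|y-y_0\|},\ 1\Big\}.$$
The cutoff $\chi$ is Lipschitz, equals $1$ near $y_0$, and vanishes outside the ball of radius $r$. On that ball, replace $g$ by $g+\chi(\ell-g)$. Almost everywhere, the new gradient is
$$(1-\chi)\nabla g+\chi v+(\ell-g)\nabla\chi.$$
The last term has norm at most $2\eta$, because $|\ell-g|\le2\|y-y_0\|$ and $\|\nabla\chi\|\le\eta/\|y-y_0\|$.

Making this change at every gradient query produces a function $\tilde g\in\mathcal F$ that reproduces all the answers. Almost everywhere within distance $\delta'$ of $x^\star$, it satisfies $\langle\nabla\tilde g,\bar w\rangle\ge\epsilon'-2\eta>\epsilon$. By Fact 3, $x^\star$ is not stationary for $\tilde g$. This contradicts the choice of $(x^\star,S)$, and Lemma 1 finishes the proof. □

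## D Proof of Theorem 7

We first construct a small set whose differences approximate every direction.

**Lemma 3** (Covering by Differences). *Let $p\ge3$ and $0<b<1$. There is a set $X$ of $O(p^2\log(p/b)\,b^{-p/2})$ unit vectors in $\mathbb R^p$ with the following property. For every unit vector $w$, some $v\in X-X$ has $\|v\|\ge p^{-1/2}$ and $\operatorname{dist}(w,\mathbb Rv)\le b$.*

*Proof.* In this proof $m=p-1$. Put
$$\beta=\frac{bm}p,\qquad r_*=\sqrt{\frac{1+\beta^2}2},\qquad h=\frac\beta m,\qquad \psi=2\arctan\beta.$$
Then $h\le r_*/m$, $\psi<\pi/2$ and $\sin\psi=\beta/r_*^2$.

Fix $w$. Write a uniform unit vector as $tw+r\omega$, where $r=\sqrt{1-t^2}$. Here $\omega$ is uniform on the unit sphere of $w^\perp$ and independent of $t$. The *upper band* is given by $t>0$ and $r\in[r_*-h,r_*]$, and the *lower band* is its reflection. Let $\alpha$ be the measure of either band, and let $q$ be the probability that $\omega$ lies within angle $\psi$ of a fixed unit vector of $w^\perp$. Fact 2 gives
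$$\alpha\ge\kappa_p\,\beta\,r_*^{m-1}/e,\qquad q\ge\kappa_{p-1}(\beta/r_*^2)^{m-1}.$$
The powers of $r_*$ cancel in $\alpha^2q$, so $\alpha^2q=\Omega(p^{-3/2}b^p)$.

Draw independent uniform unit vectors $y_1,\dots,y_n,z_1,\dots,z_n$, where $n=\lceil(\alpha^2q)^{-1/2}\rceil$. Let $Z$ count the pairs $(i,j)$ for which $y_i$ is in the upper band, $z_j$ is in the lower band, and their $\omega$-components form an angle of at most $\psi$. Then $\mu:=\mathbb EZ=n^2\alpha^2q\ge1$. Two pairs sharing exactly one point are both counted with probability $\alpha^3q^2$. Hence
$$\mathbb EZ^2\le\mu^2+\mu+2n^3\alpha^3q^2\le\mu^2+\mu+2\mu^{3/2}\le4\mu^2,$$
and so $\mathbb P(Z>0)\ge1/4$.

For a counted pair, $v=y_i-z_j$ satisfies
$$\langle v,w\rangle^2\ge4(1-r_*^2)=2(1-\beta^2)\ge1/p.$$
Its component orthogonal to $w$ has squared norm at most $h^2+4r_*^2\sin^2(\psi/2)=h^2+2\beta^2$. Therefore
$$\operatorname{dist}(w,\mathbb Rv)^2\le\frac{2\beta^2+h^2}{2+h^2}\le\beta^2\Big(1+\frac1{2m}\Big)^2.$$

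Take a $\beta/(2m)$-net of the sphere with at most $(6m/\beta)^p$ points, and repeat the sampling independently $O(p\log(p/b))$ times. By a union bound, with positive probability every net point has a counted pair. Let $X$ be the set of all sampled points in such an outcome. Distance to a line is $1$-Lipschitz, so every unit vector is within $\beta(1+1/m)=b$ of a suitable line. □

The next lemma simulates a gradient query by function values.

**Lemma 4** (Simulated Gradients). *Let $d\ge5$ and $s,\eta\in(0,1)$. Let $f$ be $1$-Lipschitz, with gradient $g$ at a point $y$ satisfying $\|y-x^\star\|<\delta$. Let $E$ be a two-dimensional subspace containing $g$. There is a set $T$ of at most $(d/(s\eta))^{O(1)}s^{-d/2}$ points with the following property. If $\tilde f$ is $1$-Lipschitz and equals $f$ on $T$, then $\partial_\delta\tilde f(x^\star)$ contains a vector within distance $\eta$ of $g+h$, for some*
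$$h\perp E,\qquad\|h\|\le s\sqrt{1-\|g\|^2}.$$

*Proof.* Put $\gamma=\eta^2/48$. Take $X\subset E^\perp$ from Lemma 3, with $p=d-2$ and $b=s$. Let $Y\ni0$ be a $\gamma/\sqrt d$-net of the disc of radius $2/\gamma$ in $E$, with $|Y|=O(d/\gamma^4)$. Set $T=y+\tau(Y+X)$. Since $Y+X$ is finite, we can choose $\tau>0$ so small that $T$ lies within distance $\delta$ of $x^\star$ and
$$|f(z)-f(z')-\langle g,z-z'\rangle|\le\gamma\|z-z'\|\qquad(z,z'\in T).$$
Let $K=\partial_\delta\tilde f(x^\star)$. By Fact 3, whenever $u'$ is a multiple of a difference of two points of $Y+X$,
$$|\langle\xi-g,u'\rangle|\le\gamma\|u'\|\quad\text{for some }\xi\in K.\tag{6}$$

Call $v\in X-X$ *long* if $\|v\|\ge d^{-1/2}$. Fix a long $v$ and a unit vector $u=e+tv/\|v\|$, with $e\in E$ and $t\ge0$. Put $t'=\max\{t,\gamma\}$. The vector $e\|v\|/t'$ has norm at most $2/\gamma$, so some $y'\in Y$ lies within $\gamma\|v\|$ of it. Then $u'=(t'/\|v\|)(y'+v)$ lies within $2\gamma$ of $u$, and (6) applies to it. Since $\|\xi-g\|\le2$ on $K$, some $\xi\in K$ has $|\langle\xi-g,u\rangle|\le6\gamma$.

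By symmetry, this holds for every unit vector $u$ of $E\oplus\mathbb Rv$. The projection of $K$ onto this subspace is compact and convex. By separation, there is $\xi_v\in K$ whose projection lies within $6\gamma$ of $g$. Write $\xi_v=e_v+h_v$, with $e_v\in E$ and $h_v\perp E$. Then
$$\|e_v-g\|\le6\gamma,\qquad|\langle h_v,v\rangle|\le6\gamma\|v\|,\qquad\|h_v\|^2\le1-\|g\|^2+12\gamma.$$

Let $h'$ be the point of least norm in the convex hull of the $h_v$, over all long $v$. If $h'\ne0$, apply Lemma 3 to $w=h'/\|h'\|$. The resulting long $v$ gives
$$\|h'\|\le\langle h_v,w\rangle\le6\gamma+s\|h_v\|\le s\sqrt{1-\|g\|^2}+6\gamma+\sqrt{12\gamma}.$$
The corresponding convex combination of the $\xi_v$ lies in $K$ and is within $6\gamma$ of $g+h'$. Shorten $h'$, if necessary, to a vector $h$ of norm at most $s\sqrt{1-\|g\|^2}$. The total error is at most $12\gamma+\sqrt{12\gamma}\le\eta$. □

**The certificate.** Normalize to $L=1$, and set
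$$s=\frac1{B(1+1/d)},\qquad\eta=\frac{a^2}{4d}.$$
Choose $x^\star$ with $\|\nabla f_\delta(x^\star)\|<\eta$. By Fact 1, this gradient lies in the closed convex hull of the gradients of $f$ in the open $\delta$-ball about $x^\star$. Carathéodory's theorem therefore gives differentiability points $y_0,\dots,y_d$ in that ball, with gradients $g_j$, and convex weights $\lambda_j$ such that $\|\sum_j\lambda_jg_j\|\le\eta$. Put $\rho^2=\sum_j\lambda_j\|g_j\|^2$.

If $k\ge1$, sample $k$ indices independently according to $\lambda$, and let $q$ be the mean of their gradients. Then $\mathbb E\|q-\sum_j\lambda_jg_j\|^2\le\rho^2/k$. Fix an outcome with $\|q\|\le\rho/\sqrt k+\eta$, and query the gradients at the sampled points. If $k=0$, put $q=0$ and query no gradient.

For each $j$, query the values on the set given by Lemma 4 at $y_j$, using a plane $E_j$ that contains $g_j$ and $q$. Since $s\ge a/2$ and $s^{-d/2}\le\sqrt e\,B^{d/2}$, the total number of query points is at most $(d/a)^{O(1)}B^{d/2}$.

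**Correctness.** Let $\tilde f\in\mathcal F$ be consistent with the answers, and put $K=\partial_\delta\tilde f(x^\star)$. Let $h_j$ be the vectors supplied by Lemma 4, and put $h=\sum_j\lambda_jh_j$. Then $K$ contains a vector within $2\eta$ of $h$. Moreover $h\perp q$, and Jensen's inequality gives $\|h\|\le s\sqrt{1-\rho^2}$. If $k\ge1$, then also $q\in K$.

Put $\theta=1/(1/s+\sqrt k)$. The weights $\theta/s$ and $\theta\sqrt k$ sum to one, and the second is zero when $k=0$. Combine the two vectors of $K$ with these weights. By orthogonality, $K$ contains a vector of norm at most
$$\sqrt{\theta^2(1-\rho^2)+\theta^2\rho^2}+2\eta=\theta+2\eta.$$
Finally, $B\ge1/a-\sqrt k$ and $B\ge1$ give $1/s+\sqrt k\ge1/a+1/d$. Hence
$$\theta\le\frac a{1+a/d}\le a-\frac{a^2}{2d}=a-2\eta.$$
Thus $x^\star$ is $(\epsilon,\delta)$-stationary for every consistent $\tilde f$, and Lemma 1 completes the proof. □
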